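# NECESSARY AND SUFFICIENT CONDITIONS FOR HELLINGER RATES OF MAXIMUM LIKELIHOOD ESTIMATORS IN CONVEX MODELS

Claude

*Autonomous unpublished manuscript*

Let $\mathscr F$ be a convex class of densities containing the true one, and let $n\delta_n^2\to\infty$. We give a necessary and sufficient condition for all $\delta_n^2$-near maximizers of the likelihood to converge at rate $\delta_n$, both in Hellinger distance and at the observations. No entropy or boundedness assumption is made. For the exact maximum likelihood estimator, we assume that the local entropy with bracketing at resolution $s$ is at most $ns^2$ for $s\ge\delta\ge n^{-1/2}$. We then determine the maximal squared Hellinger risk, up to universal factors and an additive term $\delta^2$. No entropy integral is needed. If the likelihood ratios are also bounded above, the same formula gives the order of the error at a given true density. In an example, the rate improves on the earlier general bounds by a power of $n$.

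*Key words and phrases.* Convex model, coupling, empirical process, Hellinger distance, maximum likelihood, rates of convergence.

**1. Introduction.** The rate of a nonparametric maximum likelihood estimator is usually bounded by means of an entropy integral. For convex models, we replace assumptions of this kind by a condition that is necessary as well as sufficient, and we obtain matching upper and lower bounds for the risk.

Let $\mathscr F$ be a convex class of probability densities with respect to a $\sigma$-finite measure $\mu$ on $(\mathscr X,\mathscr A)$. Let $X_1,\dots,X_n$ be independent, with law $P_0$ and density $f_0\in\mathscr F$. Both $\mathscr F$ and $f_0$ may depend on $n$. We write $P_n$ for the empirical measure, $\nu_n=P_n-P_0$, and $Pg=\int g\,dP$. The norms of $\mathscr L_2(P_0)$ and $\mathscr L_2(P_n)$ are $\|\cdot\|$ and $\|\cdot\|_n$, and $h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2d\mu$. The set of *$\eta$-near maximizers* is
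$$\mathscr L(\eta)=\{f\in\mathscr F:\ P_n\log f\ge P_n\log g-\eta\ \text{ for all }g\in\mathscr F\}.$$
A maximum likelihood estimator (MLE) $\hat f_n$ is any element of $\mathscr L(0)$. We suppose that one exists, and that the suprema and events below are measurable. Almost surely, $f_0$ and all near maximizers are positive at the observations.

For $a,b\ge0$, put $\psi(a,b)=(a-b)/(a+b)$, with $\psi(0,0)=0$. Define
$$\psi_f=\psi(f,f_0),\qquad M_n(f)=P_n\psi_f,\qquad \Delta^2(f,g)=\frac12\int\frac{(f-g)^2}{f+g}\,d\mu,$$
and $\Delta(f)=\Delta(f,f_0)$. Writing $f_0=\frac12(f+f_0)-\frac12(f-f_0)$, one finds $P_0\psi_f=-\Delta^2(f)$. Thus
$$M_n(f)=\nu_n\psi_f-\Delta^2(f),\qquad h\le\Delta\le\sqrt2\,h,\qquad\|\psi_f\|\le\sqrt2\,\Delta(f).\tag{1.1}$$
Let $\mathscr F(r)=\{f\in\mathscr F:\Delta(f)\le r\}$, and
$$Z(r)=\sup_{f\in\mathscr F(r)}\nu_n\psi_f,\qquad\omega(r)=EZ(r).$$

Our starting point is Theorem 4.5 of van de Geer (1993). It gives $h(\hat f_n,f_0)=\mathscr O_{\rm Prob}(\delta_n)$ under two assumptions. Her condition (4.2) bounds the local entropy with bracketing at resolution $\delta_n$. Her condition (4.3) bounds a sum of random entropies over all finer resolutions. Birgé and Massart (1993), Wong and Shen (1995), van de Geer (2000) and Patilea (2001) have versions with a bracketing integral.

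One can also put the assumption directly on an expected supremum, as in Baraud and Birgé (2018). This supremum may be smaller than the integral suggests [Han (2021)]. The closest result of this type is Theorem 2.1 of Kim, Kur and Guntuboyina (2024), which uses the same functions $\psi_f$. Apart from normalization and a regularity condition, it gives the rate $\delta_n$ when
$$\omega(r)\le r^2\quad\text{for all }r\ge\delta_n.\tag{1.2}$$
These authors point out that their theorem comes with no lower bound.

Condition (1.2) is not necessary. In a rich model, most of $\omega(r)$ may already be attained very near $f_0$, and that part does not pull the estimator away. One should therefore compare $\hat f_n$ with the best fitting density near $f_0$. The next lemma allows this, and involves only bounded functions on its right-hand side.

LEMMA 1.1. *If $f,g\in\mathscr F$, and $f$ and $f_0$ are positive at the observations, then*
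$$\begin{aligned}P_n\log\frac{f+g}{2f}&\ge P_n\psi(g,f)+\tfrac14\|\psi(g,f)\|_n^2\\&\ge M_n(g)-M_n(f)+\tfrac1{32}\|\psi_f-\psi_g\|_n^2-2\min(\|\psi_f\|_n^2,\|\psi_g\|_n^2).\end{aligned}\tag{1.3}$$
*For $f\in\mathscr L(\eta)$, the left-hand side is at most $\eta$.*

PROOF. With $u=\psi(g,f)\in[-1,1)$, the logarithm equals $-\log(1-u)\ge u+u^2/4$. Next, for $a,b\ge0$ and $c>0$,
$$\psi(a,c)-\psi(b,c)=\psi(a,b)\{1-\psi(a,c)\psi(b,c)\}.\tag{1.4}$$
Hence $u=\psi_g-\psi_f+u\psi_f\psi_g$ and $|u|\ge|\psi_f-\psi_g|/2$. Now use $|u\psi_f\psi_g|\le u^2/8+2\psi_f^2\psi_g^2$ and $|\psi|\le1$. The last assertion holds because $(f+g)/2\in\mathscr F$. □

The lemma suggests the definitions
$$Z^\circ(t)=\sup_{g\in\mathscr F(t)}\{\nu_n\psi_g-2\|\psi_g\|_n^2\},\qquad\omega^\circ(t)=EZ^\circ(t)\ge0.$$
[Suprema with a quadratic offset were studied by Liang, Rakhlin and Sridharan (2015).] Our replacement for (4.2) and (4.3) is a bound on one increment:
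$$\omega(r_n)-\omega^\circ(t_n)\le r_n^2-3t_n^2\quad\text{for some }\delta_n\le t_n\le r_n=\mathscr O(\delta_n).\tag{1.5}$$
Suppose $n\delta_n^2\to\infty$. Theorem 3.3 shows that, in every convex model, (1.5) holds for large $n$ if and only if $h(f,f_0)+\|\psi_f\|_n=\mathscr O_{\rm Prob}(\delta_n)$ uniformly over $\mathscr L(\delta_n^2)$.

To describe the exact MLE in Hellinger distance alone, we keep a bracketing condition like (4.2) at a level $\delta$, but assume nothing like (4.3). Let $\tau=\tau(f_0)\ge0$ be any number with
$$\omega(\tau)-\tau^2\ge\sup_{r\ge0}\{\omega(r)-r^2\}-\delta^2.\tag{1.6}$$
If the ratios $f/f_0$ are bounded above, then $h(\hat f_n,f_0)+\delta$ is of order $\tau+\delta$ (Theorem 4.1). If the bracketing condition holds for the Hellinger metric around every member of $\mathscr F$, no bound on the densities is needed for
$$\sup_{f_0\in\mathscr F}Eh^2(\hat f_n,f_0)+\delta^2\ \asymp\ \sup_{f_0\in\mathscr F}\tau^2(f_0)+\delta^2,$$
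and the constants are universal (Theorem 5.2).

The maximization in (1.6), and the use of an increment to locate the maximizer, are due to Chatterjee (2014), who treats Gaussian least squares. Prasadan and Neykov (2024) characterize worst-case optimality in that model, by comparing local widths at different centres. Van de Geer and Wainwright (2017) extend Chatterjee's result to other empirical risk minimizers, assuming a second order margin condition and boundedness or tail conditions. Here the log-likelihood is nonlinear in $f$, it need not be integrable, and it has no curvature in directions that move mass to where there are no data. Lemma 1.1 deals with the first two difficulties and Lemma 5.1 with the third.

Section 2 collects probability inequalities. Section 3 contains the necessary and sufficient condition. Sections 4 and 5 treat the error at a given density and the maximal risk. Examples close Sections 3 and 5.

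**2. Entropy and probability inequalities.** The letter $C$ denotes constants, universal unless stated otherwise, whose value may change from line to line.

Since $\psi_f$ is concave in $f$, the function $M_n$ is concave and $\mathscr F(r)$ is convex. Moreover, where $f_0>0$, $1-\psi_{(f+g)/2}$ is the harmonic mean of $1-\psi_f$ and $1-\psi_g$, both of which lie in $(0,2]$. Therefore
$$M_n\Big(\frac{f+g}2\Big)\ge\frac{M_n(f)+M_n(g)}2+\frac18\|\psi_f-\psi_g\|_n^2.\tag{2.1}$$
This gives a variance bound that needs no entropy condition.

LEMMA 2.1. *Let $0<t\le r$ and $W=Z(r)-Z^\circ(t)\ge0$. Then*
$$\operatorname{var}W\le144\,(EW+r^2)/n.$$

PROOF. Consider $Y=\sup_f(P_nq_f+c_f)$, where the $c_f$ are constants and $|q_f|\le b|\psi_f|$. Let $Y^{(i)}$ be obtained by replacing $X_i$ by an independent copy $X_i'$. The Efron–Stein inequality states that $\operatorname{var}Y\le\sum_iE(Y-Y^{(i)})_+^2$ [Boucheron, Lugosi and Massart (2013), Theorem 3.1].

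Fix the sample, and a sequence $f_k$ along which the supremum is approached. Then $Y-Y^{(i)}\le\liminf_k\{q_{f_k}(X_i)-q_{f_k}(X_i')\}/n$. By Fatou's lemma, with $E'$ the expectation over the copies,
$$\sum_iE'(Y-Y^{(i)})_+^2\le\frac{2b^2}n\liminf_k\big(\|\psi_{f_k}\|_n^2+\|\psi_{f_k}\|^2\big).\tag{2.2}$$
We may take $b=1$ for $Z(r)$ and $b=3$ for $Z^\circ(t)$.

Let $f$ and $g$ attain $Z(r)$ and $Z^\circ(t)$ to within $\varepsilon$. Since $\nu_n\psi_g\le Z(r)$, we have $2\|\psi_g\|_n^2\le W+\varepsilon$. Furthermore,
$$M_n(f)\ge Z(r)-r^2-\varepsilon,\qquad M_n(g)\ge Z(r)-W-r^2-\varepsilon,$$
while $M_n((f+g)/2)\le Z(r)$. By (2.1), $\|\psi_f-\psi_g\|_n^2\le4W+8r^2+8\varepsilon$. So $\|\psi_f\|_n^2\le9W+16r^2+17\varepsilon$. Now (2.2) and (1.1) yield
$$n\operatorname{var}Z(r)\le18EW+36r^2,\qquad n\operatorname{var}Z^\circ(t)\le9EW+36r^2.$$
The variance of $W$ is at most twice the sum of these two variances. □

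Let $\mathscr H^B(s,\mathscr G,d)$ be the logarithm of the smallest number of brackets $[l,u]=\{g:l\le g\le u\}$, with $d(l,u)\le s$, needed to cover $\mathscr G$. For $K\ge1$, we say that $B(K,\delta)$ holds if $n\delta^2\ge1$ and
$$\mathscr H^B\big(s,\{\psi_f:f\in\mathscr F(Ks)\},\|\cdot\|\big)\le ns^2\quad\text{for all }s\ge\delta.$$

REMARK. The function $\psi_f$ is an increasing Lipschitz function of the transform $g_u(f)$ of van de Geer (1993). Her condition (4.2), in the uniform form used in her Theorem 2.7, bounds the $\delta_n$-entropy with bracketing of the ball of radius $2^j\delta_n$ by $\alpha_j^2n4^j\delta_n^2$, with $\alpha_j\to0$. It therefore implies $B(K,C\delta_n)$ for every $K$, with $C$ depending on $K$, $u$ and $\{\alpha_j\}$.

We shall use several times that $\sum_{j\ge0}\exp(-4^jx)\le2e^{-x}$ for $x\ge1$.

LEMMA 2.2. *Suppose $B(1,\delta)$ holds. Then*
$$E\sup_{f\in\mathscr F(r)}\|\psi_f\|_n^2\le12r^2,\qquad r\ge\delta.\tag{2.3}$$
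*For $s\ge\delta$, with probability at least $1-2e^{-ns^2}$,*
$$\|\psi_f\|_n\le8\max(\Delta(f),s)\quad\text{for all }f\in\mathscr F.\tag{2.4}$$
*If $f\le\Lambda f_0$ for all $f\in\mathscr F$, and $B(K,\delta)$ holds with $K=8\sqrt\Lambda$, then the same probability bound holds for*
$$\Delta(f)\le K\max(\|\psi_f\|_n,s)\quad\text{for all }f\in\mathscr F.\tag{2.5}$$

PROOF. Cover $\{\psi_f:f\in\mathscr F(r)\}$ by at most $e^{nr^2}$ brackets $[l,u]$ of size $r$, with values in $[-1,1]$, each meeting the class. For $w=\max(|l|,|u|)$ we have $\|w\|\le(1+\sqrt2)r$. As $e^x\le1+(e-1)x$ on $[0,1]$, it follows that $E\exp(n\|w\|_n^2)\le\exp(11nr^2)$. So the supremum $U$ in (2.3) satisfies $Ee^{nU}\le\exp(12nr^2)$. This gives (2.3), and also $\operatorname{Prob}(U>13r^2)\le e^{-nr^2}$. Taking $r=2^js$, $j\ge0$, proves (2.4).

Under the additional assumptions, $\Delta(f)\le\sqrt\Lambda\|\psi_f\|$. Hence $\|\psi_f\|\ge4s$ on the shell $Ks/2<\Delta(f)\le Ks$. Cover this shell by at most $e^{ns^2}$ brackets of size $s$, each meeting it. For such a bracket, let $z(x)$ be the distance from $0$ to $[l(x),u(x)]$. Then $z\le|\psi_f|$ for its members, and $\|z\|\ge3s$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
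$$\operatorname{Prob}(\|z\|_n\le s)\le\exp\big(ns^2-\tfrac92ns^2\big).$$
Thus $\|\psi_f\|_n>s\ge\Delta(f)/K$ on the whole shell, except with probability at most $e^{-ns^2}$. Apply this with $2^js$ in place of $s$, $j\ge0$. □

LEMMA 2.3. *Suppose $B(1,\delta)$ holds and $\tau$ satisfies (1.6). Let $0<\theta\le1$ and $s\ge\delta$. With probability at least $1-C/(\theta^3ns^2)$, there is a $g\in\mathscr F(\tau)$ such that, for all $f\in\mathscr F$,*
$$M_n(f)-M_n(g)+\{\tau^2-\Delta^2(g)\}\le\theta\{\Delta^2(f)+\tau^2\}+5s^2.\tag{2.6}$$

PROOF. By (2.2) and (2.3), $\operatorname{var}Z(r)\le28\max(r,\delta)^2/n$. Put $r_j^2=(1+\theta/3)^js^2$, $j\ge0$. By Chebyshev's inequality, with the stated probability,
$$Z(r_j)\le\omega(r_j)+\theta r_j^2/3\ \text{ for all }j,\qquad Z(\tau)\ge\omega(\tau)-\theta\tau^2-s^2.$$
Let $m$ be the supremum in (1.6). Given $f$, take the first $r_j\ge\Delta(f)$. Then
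$$M_n(f)\le m+(1+\theta/3)r_j^2-\Delta^2(f)\le m+\theta\Delta^2(f)+2s^2.$$
If $g$ attains $Z(\tau)$ to within $s^2$, then
$$M_n(g)\ge m+\tau^2-\Delta^2(g)-\theta\tau^2-3s^2.$$
Subtract the two inequalities. □

The last lemma of this section compares samples from two different laws. Its proof uses the stepwise coupling of Marton (1986).

LEMMA 2.4. *Let $P,P'$ be probability measures with densities $p,p'$. Let $A,A'\subset\mathscr X^n$ satisfy $P^n(A)\ge e^{-n\lambda^2}$ and $P'^n(A')\ge e^{-n\lambda^2}$, where $\lambda\ge0$. Let $v$ and $w\ge0$ be measurable, with $z=|v|+w\le3$. Then there exist $x\in A$ and $y\in A'$ such that, for every function $\varphi$ with $|\varphi-v|\le w$,*
$$\begin{aligned}\frac1n\sum_{i=1}^n\{\varphi(x_i)-\varphi(y_i)\}\le{}&\int v(p-p')\,d\mu+\int w|p-p'|\,d\mu\\&+6\lambda^2+2\lambda\big(\sqrt{Pz^2}+\sqrt{P'z^2}\big).\end{aligned}$$

PROOF. We construct $\xi$ with law $P^n(\cdot\mid A)$ and $\xi'$ with law $P'^n(\cdot\mid A')$, one coordinate at a time. Let $q_i$ and $q_i'$ be the conditional densities of the $i$th coordinates under these laws, given the respective earlier coordinates. With probability $\int\min(q_i,q_i')\,d\mu$, put $I_i=0$ and draw $\xi_i=\xi_i'$ from the density proportional to $\min(q_i,q_i')$. Otherwise put $I_i=1$, and draw $\xi_i$ and $\xi_i'$ from the densities proportional to $(q_i-q_i')_+$ and $(q_i'-q_i)_+$.

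At $(x,y)=(\xi,\xi')$, the left-hand side of the asserted inequality is, for every $\varphi$, at most
$$V=\frac1n\sum_iI_i\{(v+w)(\xi_i)-(v-w)(\xi_i')\}.$$
Given the past, the $i$th summand has expectation $\int v(q_i-q_i')\,d\mu+\int w|q_i-q_i'|\,d\mu$. This is at most
$$\int v(p-p')\,d\mu+\int w|p-p'|\,d\mu+\int z|q_i-p|\,d\mu+\int z|q_i'-p'|\,d\mu.$$
Let $k_i=\int q_i\log(q_i/p)\,d\mu$, so that $\int(\sqrt{q_i}-\sqrt p)^2d\mu\le k_i$. From
$$|q_i-p|\le(\sqrt{q_i}-\sqrt p)^2+2\sqrt p\,|\sqrt{q_i}-\sqrt p|$$
we get $\int z|q_i-p|\,d\mu\le3k_i+2\sqrt{k_iPz^2}$. The chain rule for Kullback–Leibler information gives $\sum_iEk_i=-\log P^n(A)\le n\lambda^2$. The same bounds hold for $q_i'$ and $p'$.

By Jensen's inequality, $EV$ is therefore at most the asserted bound. Since $(\xi,\xi')\in A\times A'$ almost surely, some realization has the required property. □

**3. A necessary and sufficient condition.** We first prove the two implications for a fixed sample size.

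LEMMA 3.1. *Suppose $0<t\le r$ and $\omega(r)-\omega^\circ(t)\le r^2-3t^2$. With probability at least $1-288r^2/(nt^4)$, every $f\in\mathscr L(t^2)$ satisfies $\Delta(f)\le r$ and $\|\psi_f\|_n\le7r$.*

PROOF. By Lemma 2.1 and Chebyshev's inequality, $W<r^2-2t^2$ with the stated probability. On this event there is a $g\in\mathscr F(t)$ with
$$M_n(g)-2\|\psi_g\|_n^2-t^2>Z(r)-r^2.\tag{3.1}$$
For $f\in\mathscr L(t^2)$, Lemma 1.1 then gives
$$M_n(f)>Z(r)-r^2+\tfrac1{32}\|\psi_f-\psi_g\|_n^2.\tag{3.2}$$
By concavity, $M_n>Z(r)-r^2$ on the whole segment from $g$ to $f$. By (1.1), no point of this segment can have $\Delta=r$. But $\Delta$ is continuous on the segment and $\Delta(g)\le r$. Hence $\Delta(f)<r$.

Consequently $M_n(f)$ and $M_n(g)$ are both at most $Z(r)$. So (3.1) and (3.2) give $\|\psi_g\|_n^2\le r^2/2$ and $\|\psi_f-\psi_g\|_n^2\le32r^2$. □

LEMMA 3.2. *Let $\delta>0$, $L\ge1$ and $a\ge3$. Put $t=L\delta$ and $r=14(a+5)L^2t$, and assume $nt^4>864r^2$. Suppose that, with probability at least $1/2$, every $f\in\mathscr L(\delta^2)$ satisfies $\Delta(f)\le t$ and $\|\psi_f\|_n\le t$. Then*
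$$\omega(r)-\omega^\circ(t)\le r^2-at^2.$$

PROOF. Work on the event in the hypothesis, and write $f=\hat f_n$. Then $M_n(f)\le Z^\circ(t)+2t^2$. We claim that
$$\nu_n\psi_g\le Z^\circ(t)+r^2-(a+1)t^2\quad\text{for all }g\in\mathscr F(r).\tag{3.3}$$
If $M_n(g)\le M_n(f)-(a+3)t^2$, this follows from (1.1).

Otherwise, the left-hand side of (1.3) is at least $-(a+5)t^2$. Let $\lambda=1/\{2(a+5)L^2\}$, so that $r=7t/\lambda$, and let
$$f_\lambda=(1-2\lambda)f+2\lambda\,\frac{f+g}2=f+\lambda(g-f).$$
By concavity of the logarithm, $P_n\log(f_\lambda/f)\ge-\delta^2$. Thus $f_\lambda\in\mathscr L(\delta^2)$, and so $h(f,f_\lambda)\le2t$. Since $f+f_\lambda\le2(f+g)$, we have $\Delta(f,f_\lambda)\ge\lambda\Delta(f,g)/\sqrt2$. Hence $h(f,g)\le4t/\lambda$, and
$$\Delta(g)\le\sqrt2\,(t+4t/\lambda)\le6t/\lambda.$$
As $f\in\mathscr L(0)$, Lemma 1.1 also gives $M_n(g)\le M_n(f)+2t^2$. Therefore $\nu_n\psi_g\le Z^\circ(t)+4t^2+36t^2/\lambda^2$, which implies (3.3).

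We have shown that $W\le r^2-(a+1)t^2$ with probability at least $1/2$. Put $y=EW-r^2+(a+1)t^2$. If $y>t^2$, then Chebyshev's inequality and Lemma 2.1 give
$$\frac12\le\frac{144(y+2r^2)}{ny^2}\le\frac{432r^2}{nt^4},$$
contrary to the assumption. So $y\le t^2$. □

THEOREM 3.3. *Let $\mathscr F$ be convex, $f_0\in\mathscr F$, and $n\delta_n^2\to\infty$. For any fixed $a\ge3$, the following statements are equivalent.*

(i) $\displaystyle\sup_{f\in\mathscr L(\delta_n^2)}\{h(f,f_0)+\|\psi_f\|_n\}=\mathscr O_{\rm Prob}(\delta_n)$.

(ii) *There are $\delta_n\le t_n\le r_n=\mathscr O(\delta_n)$ such that $\omega(r_n)-\omega^\circ(t_n)\le r_n^2-at_n^2$ for all large $n$.*

PROOF. Under (ii), $r_n^2/(nt_n^4)\to0$, so Lemma 3.1 gives (i). Under (i), the hypotheses of Lemma 3.2 hold for some fixed $L$ and all large $n$. □

With a bracketing condition, the empirical norm disappears from both statements.

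COROLLARY 3.4. *Suppose in addition that $B(1,\delta_n)$ holds. Then $\sup_{f\in\mathscr L(\delta_n^2)}h(f,f_0)=\mathscr O_{\rm Prob}(\delta_n)$ if and only if there are $\delta_n\le t_n\le r_n=\mathscr O(\delta_n)$ with*
$$\omega(r_n)-\omega(t_n)\le r_n^2-27t_n^2\quad\text{for all large }n.$$

PROOF. By (2.4), the first statement is equivalent to (i). By (2.3), $0\le\omega(t)-\omega^\circ(t)\le24t^2$ for $t\ge\delta_n$. Use Theorem 3.3 with $a=27$ for necessity and with $a=3$ for sufficiency. □

REMARK. The proof of Theorem 4.5 in van de Geer (1993) also covers $\delta_n^2$-near maximizers. In view of (2.4), her hypotheses thus imply (i), and hence (ii) when $n\delta_n^2\to\infty$. Note also that if $\omega(r)\le r^2/2$, then Lemma 3.1 applies with $t^2=r^2/6$. So it recovers the rates given by conditions of type (1.2), including $n^{-1/2}$, although with polynomial rather than exponential tail bounds.

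EXAMPLE 3.5(a). The classical conditions are needed only for a coarse part of the model. Suppose every $f\in\mathscr F$ can be written as
$$f=f_1+f_2-f_0,\qquad f_1\in\mathscr F_1\subset\mathscr F,\quad f_2\in\mathscr F,\quad|f_2-f_0|\le\delta f_0.$$
Assume that $\mathscr F_1$ satisfies $B(1,\delta)$. Assume also that its expected supremum, defined in the same way as $\omega$, satisfies $\omega_1(r)\le\delta^\gamma r^{2-\gamma}$ for $r\ge\delta$, with $0<\gamma\le1$. Nothing more is assumed about the functions $f_2$.

Where $f_0>0$, direct calculation gives
$$\psi_f=\psi_{f_1}+\psi_{f_2}-\psi_{f_1}\psi_{f_2}\,\frac{f+3f_0}{f+f_0}.$$
Here $|\psi_{f_2}|\le\delta$ and $\Delta(f_2)\le\delta$. So the last term is at most $3\delta|\psi_{f_1}|$ in absolute value.

Let $f\in\mathscr F(r)$ with $r\ge5\delta$. Integration with respect to $P_0$ gives $\Delta^2(f_1)\le r^2+5\delta\Delta(f_1)$, so that $\Delta(f_1)\le2r$. Integration with respect to $\nu_n$ gives
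$$\nu_n\psi_f\le\nu_n\psi_{f_1}+Z^\circ(\delta)+2\delta^2+3\delta\big(\|\psi_{f_1}\|_n+\|\psi_{f_1}\|\big).$$
By (2.3), applied to $\mathscr F_1$,
$$\omega(r)-\omega^\circ(\delta)\le4\delta^\gamma r^{2-\gamma}+30\,\delta r,\qquad r\ge5\delta.\tag{3.4}$$
Thus (1.5) holds with $t_n=\delta$ and $r_n=L\delta$, where $L$ depends only on $\gamma$.

EXAMPLE 3.5(b). Let $\mu$ be Lebesgue measure on $[0,1)$. Let $\mathscr D_j$ consist of the densities with values in $[\frac12,\frac32]$ that are constant on the dyadic intervals of length $2^{-j}$. Fix $0<\alpha<\frac12$, and weights $\pi_j$, $j\ge1$, proportional to $2^{-j\alpha}$ and summing to one. Take
$$\mathscr F=\Big\{\sum_j\pi_jd_j:\ d_j\in\mathscr D_j\Big\}.$$
Let $f_1$ have the components of $f$ for $j\le J$ and those of $f_0$ for $j>J$. Define $f_2$ the other way round. With constants depending on $\alpha$, we have $|f_2-f_0|\le C2^{-J\alpha}f_0$.

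The differences $f_1-f_0$ are step functions with $2^J$ steps, and $\Delta$ is equivalent to the $\mathscr L_2(\mu)$-distance. Covering a Euclidean ball by cubes shows that $\mathscr F_1$ satisfies $B(1,C\sqrt{2^J/n})$. Symmetrization, the contraction principle and the Cauchy–Schwarz inequality give $\omega_1(r)\le Cr\sqrt{2^J/n}$. Choosing $2^J\asymp n^{1/(2\alpha+1)}$, we obtain from part (a) that
$$h(\hat f_n,f_0)=\mathscr O_{\rm Prob}\big(n^{-\alpha/(2\alpha+1)}\big)\quad\text{for every }f_0\in\mathscr F.$$

Condition (1.2) cannot give this rate. Let $f_0\equiv1$ and $2n\le2^j<4n$. There is a $d_j\in\mathscr D_j$ equal to $\frac32$ at all the observations. For $f=1+\pi_j(d_j-1)$, we have $\Delta(f)\le\pi_j$ and $\nu_n\psi_f\ge P_n\psi_f\ge\pi_j/5$. Hence $\omega(r)\ge\pi_j/5$ for $r\ge\pi_j$, and (1.2) yields at best the slower rate $n^{-\alpha/2}$.

**4. The error at a given density.** When the likelihood ratios are bounded above, the empirical norm controls the Hellinger distance, by (2.5). This leads to a two-sided bound for every near maximizer, and in particular for $\hat f_n$.

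THEOREM 4.1. *Let $\mathscr F$ be convex, with $f_0\in\mathscr F$ and $f\le\Lambda f_0$ for all $f\in\mathscr F$. Suppose $B(8\sqrt\Lambda,\delta)$ holds, and let $\tau$ satisfy (1.6). There is a constant $C_\Lambda$, depending only on $\Lambda$, such that for each $s\ge\delta$, with probability at least $1-C_\Lambda/(ns^2)$,*
$$C_\Lambda^{-1}(\tau+s)\le h(f,f_0)+s\le C_\Lambda(\tau+s)\quad\text{for all }f\in\mathscr L(s^2).$$

PROOF. Let $K=8\sqrt\Lambda$ and $\theta=1/(384K^2)$. Work on the event where (2.4), (2.5) and (2.6) hold. Taking $f=g$ in (2.6) shows that $\tau^2\le2\Delta^2(g)+10s^2$.

Now let $f\in\mathscr L(s^2)$ and $S=\Delta^2(f)+\tau^2$. Let $x$ be the smaller, and $y$ the larger, of $\|\psi_f\|_n$ and $\|\psi_g\|_n$. By Lemma 1.1 and (2.6),
$$\tfrac1{32}(y-x)^2\le2x^2+\theta S+6s^2.$$
Hence $y^2\le130x^2+64\theta S+384s^2$. By (2.5),
$$S\le3K^2(y^2+s^2)+10s^2\le\tfrac12S+CK^2(x^2+s^2).$$
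By (2.4), $x\le8\{\min(\Delta(f),\tau)+s\}$. Therefore
$$\max(\Delta(f),\tau)\le CK\{\min(\Delta(f),\tau)+s\}.$$
In view of (1.1), this gives both inequalities. □

**5. The maximal risk.** We now remove the bound on the likelihood ratios. Mass that $f$ places outside the support of $f_0$ is not seen by the data. It is seen, however, if the true density is $(f+f_0)/2$, and this density also belongs to the model. We exploit this by letting the true density vary.

Assume that $n\delta^2\ge1$ and
$$\mathscr H^B\big(s,\{f\in\mathscr F:h(f,p)\le200s\},h\big)\le ns^2\quad\text{for all }p\in\mathscr F,\ s\ge\delta.\tag{5.1}$$
This follows from the single inequality $\mathscr H^B(\delta,\mathscr F,h)\le n\delta^2$. Differentiation shows that
$$|\psi(a,c)-\psi(b,c)|\le2|\sqrt a-\sqrt b|/\sqrt c,\qquad c>0.\tag{5.2}$$
So (5.1) implies $B(1,3\delta)$ at every $f_0\in\mathscr F$.

In the spirit of the estimators of Baraud and Birgé (2018), define
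$$\mathscr T(\eta)=\{g\in\mathscr F:\ P_n\psi(f,g)\le\eta\ \text{ for all }f\in\mathscr F\}.$$
This set does not depend on the true density, and it contains $\mathscr L(\eta)$ by Lemma 1.1. Call $s\ge\delta$ *attainable* if, whichever $p\in\mathscr F$ is the true density, with probability at least $1/2$ some $g\in\mathscr T(s^2)$ satisfies $h(g,p)\le s$. Any number larger than an attainable one is attainable.

The next lemma passes from some member of $\mathscr T$ to all of them. It combines a pigeonhole argument with concentration, a device that Kur, Putterman and Rakhlin (2023) use to bound the variance of least squares estimators.

LEMMA 5.1. *Assume (5.1), and let $s$ be attainable. For every $f_0\in\mathscr F$, with probability at least $1-2e^{-ns^2}$,*
$$h(f,f_0)\le200\max(\sqrt\eta,s)\quad\text{for all }\eta\ge0\text{ and }f\in\mathscr T(\eta).$$

PROOF. Let $\mathscr S=\{f\in\mathscr F:100s<h(f,f_0)\le200s\}$. It suffices to show that
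$$\operatorname{Prob}\big(\mathscr T(s^2)\cap\mathscr S\ne\emptyset\big)\le e^{-ns^2},\tag{5.3}$$
because (5.3) can then be applied with $2^js$ in place of $s$, $j\ge0$.

Suppose (5.3) fails. By (5.1), there is a bracket $[l,u]$ of Hellinger size at most $s$, containing some $f_1\in\mathscr S$, such that the set $A$ of samples for which $\mathscr T(s^2)$ meets $[l,u]$ has $P_0^n(A)\ge e^{-2ns^2}$.

Let $p=(f_0+f_1)/2$, with law $P$. Since $s$ is attainable, (5.1) gives a second bracket $[l',u']$ of size at most $s$, containing some $g_1\in\mathscr F$ with $h(g_1,p)\le s$, such that the set $A'$ of samples for which $\mathscr T(s^2)$ meets $[l',u']$ has
$$P^n(A')\ge\tfrac12e^{-ns^2}\ge e^{-2ns^2}.$$

Put $v=\psi(f_1,p)$. Let $f\in[l,u]$ and $g\in[l',u']$. Where $p>0$, we have $|\psi(f,g)-\psi(f,p)|\le2|\psi(g,p)|$. This follows from (1.4) if $f>0$, and is immediate if $f=0$. Using (5.2) twice, we obtain $|\psi(f,g)-v|\le w$, where
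$$w=\min\Big\{2,\ \frac{4|\sqrt{g_1}-\sqrt p|+4(\sqrt{u'}-\sqrt{l'})+2(\sqrt u-\sqrt l)}{\sqrt p}\Big\},$$
with $w=2$ where $p=0$. Note that $\sqrt{Pw^2}\le10\sqrt2\,s\le15s$.

Let $D^2=\int v^2(f_1+p)\,d\mu$. Since $f_0-p=p-f_1$ and $f_1\le2p$,
$$\int v(f_0-p)\,d\mu=-D^2,\qquad\int w|f_0-p|\,d\mu\le D\sqrt{3Pw^2}\le26Ds.$$
For $z=|v|+w$, we have $\sqrt{Pz^2}\le D+15s$ and $P_0z^2\le2Pz^2$.

Apply Lemma 2.4 to $P_0$ and $P$, with $\lambda=\sqrt2\,s$, to obtain samples $x\in A$ and $y\in A'$. Choose $f\in[l,u]$ in the set $\mathscr T(s^2)$ of the sample $x$, and $g\in[l',u']$ in that of the sample $y$. For $\varphi=\psi(f,g)=-\psi(g,f)$, the definition of $\mathscr T$ and Lemma 2.4 give
$$-2s^2\le\frac1n\sum_i\{\varphi(x_i)-\varphi(y_i)\}\le-D^2+33Ds+115s^2.$$
Hence $D\le37s$. On the other hand, $f_1+p\le\frac32(f_1+f_0)$ implies $D^2\ge\Delta^2(f_1,f_0)/3$. So $h(f_1,f_0)\le65s$, which contradicts $f_1\in\mathscr S$. □

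THEOREM 5.2. *Let $\mathscr F$ be convex, and suppose that $n\delta^2\ge1$ and (5.1) holds. For each $f_0\in\mathscr F$, let $\tau(f_0)$ satisfy (1.6), and put $\tau_*=\sup_{f_0}\tau(f_0)$. Then, for any choice of the MLE,*
$$C^{-1}(\tau_*^2+\delta^2)\le\sup_{f_0\in\mathscr F}Eh^2(\hat f_n,f_0)+\delta^2\le C(\tau_*^2+\delta^2),$$
*where $C$ is a universal constant.*

PROOF. Let $R$ be the maximal risk, and let $\rho\ge\delta$ be the infimum of the attainable numbers. Since $\hat f_n\in\mathscr T(0)$, Markov's inequality gives $\rho^2\le2R+\delta^2$. Integrating the tail bound of Lemma 5.1 gives $R\le C(\rho^2+1/n)\le C\rho^2$. It remains to show that $\rho$ is of order $\tau_*+\delta$.

Fix $f_0$, write $\tau=\tau(f_0)$, and let $e(f)=\sup_{\mathscr F}M_n-M_n(f)$. By (2.1),
$$\|\psi_f-\psi_g\|_n^2\le4\{e(f)+e(g)\},\qquad f,g\in\mathscr F.\tag{5.4}$$
Together with (1.4), this gives
$$\begin{aligned}P_n\psi(f,g)&\le e(g)-e(f)+\|\psi_f\|_n\|\psi_g\|_n\\&\le e(g)-e(f)+\|\psi_g\|_n^2+2\|\psi_g\|_n\sqrt{e(f)+e(g)}\\&\le2e(g)+2\|\psi_g\|_n^2.\end{aligned}$$
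In other words,
$$g\in\mathscr T\big(2e(g)+2\|\psi_g\|_n^2\big)\quad\text{for every }g\in\mathscr F.\tag{5.5}$$

Let $0<\theta\le1$, to be chosen below. Intersect the event of Lemma 5.1 for $s=2\rho$, the event (2.4) for $s=3\delta$, and the event of Lemma 2.3 for $s$ a large multiple of $\delta$, depending only on $\theta$. The intersection has probability at least $1/2$, and we work on it from now on.

We have $h(\hat f_n,f_0)\le400\rho$, so $\|\psi_{\hat f_n}\|_n\le C\rho$. Lemma 1.1 gives $e(\hat f_n)\le2\|\psi_{\hat f_n}\|_n^2$. By (5.4), $\|\psi_f\|_n^2\le C\{e(f)+\rho^2\}$ for all $f$. Then (5.5) and Lemma 5.1 yield
$$\Delta^2(f)\le C_1\{e(f)+\rho^2\}\quad\text{for all }f\in\mathscr F,\tag{5.6}$$
where $C_1\ge1$ is universal and does not depend on $\theta$. Choose $\theta=1/(4C_1)$.

Let $g\in\mathscr F(\tau)$ be as in Lemma 2.3. In (2.6), let $f$ run through a sequence with $e(f)\to0$. By (5.6),
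$$e(g)+\{\tau^2-\Delta^2(g)\}\le\theta\tau^2+\tfrac14\rho^2+C\delta^2.\tag{5.7}$$
Both terms on the left are nonnegative.

First, (5.6) and (5.7) give
$$\tau^2\le C_1\big[e(g)+\{\tau^2-\Delta^2(g)\}+\rho^2\big]\le\tfrac14\tau^2+C\rho^2.$$
So $\tau\le C\rho$. This is an inequality between nonrandom numbers, and $f_0$ was arbitrary. Hence $\tau_*\le C\rho$.

Second, $h(g,f_0)\le\tau$ and $\|\psi_g\|_n\le8\max(\tau,3\delta)$. By (5.5) and (5.7), $g\in\mathscr T(s^2)$ and $h(g,f_0)\le s$ for
$$s^2=\tfrac12\rho^2+C(\tau_*^2+\delta^2).$$
This holds with probability at least $1/2$ for every $f_0$, so $s$ is attainable. Thus $\rho^2\le s^2$, that is, $\rho^2\le2C(\tau_*^2+\delta^2)$. □

In particular, whenever (5.1) holds with $\delta$ of the order of the minimax rate, the MLE attains that rate if and only if $\tau_*=\mathscr O(\delta)$.

EXAMPLE 5.3. The order of $\tau_*$ cannot be read off from (5.1), and it can increase when the model is made smaller. Let $\mu$ be Lebesgue measure on $[0,1]$, let $\phi$ equal $1$ on $[0,\frac12]$ and $-1$ elsewhere, and let $\kappa=n^{-1/6}\le\frac14$. Consider the densities $1+a\phi+b$, where $0\le a\le\kappa$ and $b$ is continuous with integral zero. Let $\mathscr F$ be defined by $|b|\le\kappa^2$, and $\mathscr F'\subset\mathscr F$ by $|b|\le a\kappa$. Both classes are convex and are covered by $C/\kappa$ brackets of size $C\kappa^2$. So both satisfy (5.1) with $\delta=Cn^{-1/3}$.

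For $\mathscr F$, Example 3.5(a) applies at every $f_0$, with $\gamma=1$: take $\mathscr F_1$ to be the class in which only $a$ varies. By (3.4) and $\omega^\circ\le\omega$, we get $\tau_*\le C\delta$. The maximal risk is therefore $\mathscr O(n^{-2/3})$.

For $\mathscr F'$ and $f_0\equiv1$, the MLE has $b=a\kappa$ at the observations, and $a$ maximizes $P_n\log\{1+a(\phi+\kappa)\}$ over $[0,\kappa]$. The unconstrained maximizer is $(P_n\phi+\kappa)/(1-\kappa^2)$, so $a/\kappa\to1$ in probability. Since $\mathscr F'$ has diameter of order $\kappa$, its maximal risk is of order $n^{-1/3}$, and $\tau_*\asymp n^{-1/6}$.
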